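\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\pl}{\preccurlyeq}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Disc}{Disc}
\DeclareMathOperator{\adj}{adj}
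\DeclareMathOperator{\Van}{Van}

\title{Sharp Smoothed Analysis and Quantitative Universality\\ for the Wilkinson Distance under Complex Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wilkinson distance $w(X)$ is the distance from a square matrix $X$ to the matrices with a multiple eigenvalue. It is to the eigenvalue problem what the smallest singular value is to linear systems. We find its limit law under complex noise. Let $A$ be any $N\times N$ matrix of bounded norm, let $G$ be a normalized complex Gaussian matrix, and fix $\lambda\in(0,1]$. We prove that $\theta N^3w(A+\lambda G)^2$ converges in total variation to a standard exponential variable, at a polynomial rate and uniformly in $A$. The constant $\theta$ is given explicitly in terms of $A$ and $\lambda$.

The same law holds for i.i.d.\ complex noise with sub-exponential tails and a sufficiently smooth density. In particular, such a matrix $H$ satisfies $\P(N^{3/2}w(H)>r)\to e^{-r^2}$. These results identify the level at which the pseudospectrum of a perturbed matrix splits into $N$ components.
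\end{abstract}

\tableofcontents

\section{Introduction}

A numerical problem is sensitive to rounding when its input is close to one for which the problem is ill-posed. Demmel \cite{Dem88} proposed to measure the typical difficulty of a problem by the distribution of this distance for random data. Smoothed analysis \cite{ST04,SST06} asks the same question for an arbitrary input with a random perturbation. For linear systems the distance to ill-posedness is the smallest singular value $\sigma_1$, and it is well understood. Edelman \cite{Ede88} computed its law for Gaussian matrices, and Tao and Vu \cite{TV10} proved that this law is universal. Wang \cite{Wan22}, whose paper is our starting point, studied the rate in this universality and the Gaussian approximation of $\sigma_1(H+\lambda G)$ for a random matrix $H$.

The other basic problem of numerical linear algebra is diagonalization. Its ill-posed inputs form the set $\Sigma\subset\C^{N\times N}$ of matrices with a multiple eigenvalue, and the distance
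\[
w(X):=\min\{\|X-Y\|_F:\ Y\in\Sigma\}
\]
goes back to Wilkinson \cite{Wil72}; see \cite{NP26} for a recent survey. The operator norm gives the same distance. Moreover, $w(X)$ is the first level $\eps$ at which two components of the pseudospectrum $\Lambda_\eps(X)=\{z:\sigma_1(X-z)\le\eps\}$ meet \cite{AB05,ABBO11}. This paper gives the analogues, for $w$ and complex noise, of Edelman's law and of its universality.

\subsection{Overview and our contributions}

Three lines of earlier work are closest to ours. First, volume estimates for tubes around $\Sigma$ bound the probability that $w$ is very small \cite{Dem88,BCL06}. They do not determine its distribution as $N\to\infty$. Second, Banks, Garza-Vargas, Kulkarni and Srivastava \cite{BGKS23} showed that complex Gaussian noise \emph{shatters} the pseudospectrum of every matrix at an inverse polynomial level, and built a fast diagonalization algorithm on this fact. Sparse and deterministic versions appear in \cite{SSZ24,Col26}. These results are lower bounds for $w$. Third, limit laws are known for related quantities. For a Hermitian matrix, $w$ is half the smallest eigenvalue gap. Its law was found for the Gaussian unitary ensemble in \cite{BB13} and shown to be universal for smooth entries in \cite{Bou22}. For the Ginibre ensemble, the smallest gap was studied in \cite{SJ12} and the condition number of one eigenvalue in \cite{BD20,Fyo18}. For a non-normal matrix, $w$ depends on gaps and eigenvectors together. To our knowledge no limit law for it was known, even for the Ginibre ensemble.

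The question lies below the resolution of hard edge universality. The number $w(X)$ is the lowest saddle value of $z\mapsto\sigma_1(X-z)$. Heuristically there are about $N$ saddles, with typical height $N^{-1}$, and the lowest has height $N^{-3/2}$. Each saddle is this low with probability of order $N^{-1}$, which is smaller than the error $N^{-1/2+\eps}$ in \cite{Wan22}. Also, changing one entry moves $\sigma_1$ by about $N^{-3/2}$, so entry-by-entry comparison cannot be applied to $w$ directly.

We prove that $w$ has the same limit law, up to an explicit scale, for \emph{every} bounded input perturbed by complex Gaussian noise of fixed size. Nothing is assumed about the spectrum or the eigenvectors of the input. We then extend the result to non-Gaussian noise.

\subsection{Models and main results}

Throughout, $G$ is an $N\times N$ matrix of i.i.d.\ rotation invariant complex Gaussians with $\E|G_{ij}|^2=N^{-1}$. The matrix $A$ is deterministic, with $\|A\|\le K$ for some $K\ge1$. Write $A_z=A-z$ and $\tr=N^{-1}\Tr$. For $t>0$ set
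\begin{equation}\label{e.U}
L(z,q):=\tr\log(A_z^*A_z+q),\qquad U_t(z):=\max_{q\ge0}\{L(z,q)-q/t\}.
\end{equation}
The maximizer $q_t(z)$ is the positive solution of $\tr(A_z^*A_z+q)^{-1}=1/t$ if there is one, and is $0$ otherwise. The measure $\mu_t:=\frac1{4\pi}\Delta U_t$ is a probability measure. It is the Brown measure that approximates the spectrum of $A+\sqrt t\,G$ \cite{Sni02,BCC14,Zho21}; the facts we need about it are proved below. Define
\begin{equation}\label{e.theta}
\theta(A,t):=\frac{2}{t^2}\int q_t\,\dd\mu_t .
\end{equation}
We write $\Exp$ for the exponential law of mean one and $\TV$ for the total variation distance.

\begin{theorem}\label{t.Gauss}
There is an absolute constant $C_0$ such that the following holds. Let $\|A\|\le K$ and $\lambda\in(0,1]$, and put $t=\lambda^2$ and $\theta=\theta(A,t)$. Then
\begin{equation}\label{e.main}
\TV\big(\theta N^3\,w(A+\lambda G)^2,\ \Exp\big)\le C_K\,(t\wedge\theta)^{-C_0}N^{-1/200}.
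\end{equation}
Moreover $e^{-C_K/t}\le\theta(A,t)\le\theta(0,t)=1/t$.
\end{theorem}

The error in \eqref{e.main} is therefore polynomially small, uniformly over $\|A\|\le K$, once $\lambda^2\log N$ exceeds a constant depending on $K$. Some lower bound on $\lambda$ is needed. If $A$ is diagonal with $N^{-1/2}$-separated entries and $\lambda\ll N^{-1/2}$, then $w(A+\lambda G)/w(A)\to1$.

For non-Gaussian noise, let $H_{ij}=N^{-1/2}h_{ij}$, where the $h_{ij}$ are i.i.d.\ copies of a real or complex variable $h$, independent of $G$. We assume that for some $\vartheta>0$,
\begin{equation}\label{e.A1}
\E h=0,\qquad \E|h|^2=1,\qquad \P(|h|>x)\le\vartheta^{-1}\exp(-x^\vartheta)\quad(x>1).
\end{equation}

\begin{theorem}\label{t.Div}
There is an absolute constant $c>0$ such that the following holds. Assume \eqref{e.A1}, let $N^{-c}\le\gamma\le1$, and put $H_\gamma=\sqrt{1-\gamma}\,H+\sqrt\gamma\,G$. For $\|A\|\le K$ and $\lambda\in(0,1]$,
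\begin{equation}\label{e.univ}
\TV\big(\theta(A,\lambda^2)N^3\,w(A+\lambda H_\gamma)^2,\ \Exp\big)\le CN^{-c},
\end{equation}
where $C$ depends only on $K,\lambda,\vartheta$.
\end{theorem}

The Gaussian component can be removed under the following smoothness assumption:
\begin{equation}\label{e.A2}
\text{$h$ has a density $e^{-V}$ on $\C$, where $V$ is smooth and each derivative of $V$ grows polynomially.}
\end{equation}

\begin{theorem}\label{t.Smooth}
Under \eqref{e.A1} and \eqref{e.A2}, the bound \eqref{e.univ} also holds for $\gamma=0$, with $C$ depending on $K$, $\lambda$ and the law of $h$.
\end{theorem}

\begin{corollary}\label{c.iid}
Under \eqref{e.A1} and \eqref{e.A2}, uniformly in $r\ge0$,
\[
\P\big(N^{3/2}w(H)>r\big)=e^{-r^2}+O(N^{-c}).
\]
\end{corollary}

The exponents are not optimized. The matrix $A$, and the matrix $H$ in Theorem \ref{t.Div}, may be real and discrete. Purely real noise and purely discrete noise are not covered. For real noise we expect a different law, because two real eigenvalues collide on a set of real codimension one.

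\subsection{Outline of proofs}

We use neither Dyson Brownian motion nor local laws. The set $\Sigma$ is the zero set of the discriminant $\Disc X=\prod_{i<j}(z_i-z_j)^2$, where $z_i$ are the eigenvalues. This is a polynomial of degree $N(N-1)$ in the entries.

\begin{itemize}
\item For any complex hypersurface, an integration by parts gives an exact identity for the distance from a Gaussian point. It is Stein's characterization of the exponential law (see \cite{CFR11}), up to two random coefficients $\Xi$ and $m$. This replaces the factorial moment computation that an extreme value problem would usually require.

\item The coefficient $\Xi$ is the logarithmic derivative of $\Disc$ in the direction of the noise. By subharmonicity, it concentrates as soon as $N^{-2}\log|\Disc X|$ does. Thus the rate $\theta$ is a global quantity: it is the $t$-derivative of the logarithmic energy of $\mu_t$.

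\item The coefficient $m$ is a weighted count of the points where $\Sigma$ meets the normal line through $X$. We show that only the nearest point matters, so $m\approx1$. The other points correspond to critical values of a rational function. We control them by level repulsion and by delocalization of the eigenvector at the collision.

\item For other noise we only need to compare the global quantity $\theta$. The reverse heat flow of \cite{EPRSY10} then removes the Gaussian component.
\end{itemize}

\subsection{Notations and paper organization}

Constants $C,c$ may change between lines, and a subscript $K$ allows dependence on $K$. In the proof of Theorem \ref{t.Gauss} we write
\[
X=A+\sqrt t\,G,\qquad s=t/N,\qquad D=N(N-1),
\]
and $x\pl y$ means $x\le C_K(\log N/(t\wedge\theta))^{C}y$ with $C$ absolute. We fix a smooth radial probability density on the unit disk, and $\chi_\eps$ denotes its rescaling to the disk of radius $\eps$.

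Section \ref{s.App} gives two applications. Section \ref{s.Gauss} proves Theorem \ref{t.Gauss}, and Section \ref{s.Univ} proves Theorems \ref{t.Div} and \ref{t.Smooth}. Appendix \ref{a.Aux} contains three facts about complex Gaussian measures. The estimate for $m$ is proved in Appendix \ref{a.m}.

\section{Applications in Numerical Analysis}\label{s.App}

\subsection{Threshold for splitting the pseudospectrum}

By \cite{AB05,ABBO11}, $\Lambda_\eps(X)$ has $N$ components exactly when $\eps<w(X)$. Fix $K$ and $\lambda\in(0,1]$. Theorem \ref{t.Gauss} gives, uniformly in $r>0$ and $\|A\|\le K$,
\[
\P\big(\Lambda_{rN^{-3/2}}(A+\lambda G)\text{ has $N$ components}\big)=e^{-\theta(A,\lambda^2)r^2}+O(N^{-1/200}).
\]
Shattering in the sense of \cite{BGKS23} also requires a grid that separates the components. For fixed $\lambda$ it is therefore impossible at levels $\eps\gg N^{-3/2}$, whatever the input. Since $\theta(A,t)\le\theta(0,t)$, the zero matrix is asymptotically the hardest input to split.

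As an example, let $A$ be the nilpotent Jordan block. It is a rank one perturbation of the cyclic shift, so for $q>0$ we have $L(z,q)\to\log\frac12(b+\sqrt{b^2-4|z|^2})$ with $b=1+|z|^2+q$. By concavity in $q$ and Lemma \ref{l.Lip}, both $q_t$ and $U_t$ converge locally uniformly. Put $S=\sqrt{t^2+4|z|^2}$. The limit of $q_t$ is $\frac14(t^2-(S-2)^2)_+$. Under the limit of $\mu_t$, the variable $S$ has density $(S-1)/(2t)$ on $[2-t,2+t]$. Hence $\theta\to1/3$, and
\[
\P\big(N^{3/2}w(A+\lambda G)>r\big)\to e^{-r^2/3}\qquad\text{for every fixed }\lambda\in(0,1].
\]
For this input the limit does not depend on the size of the noise.

\subsection{Condition number of the eigenvalue problem}

Following \cite{Dem88}, measure the difficulty of diagonalizing $X$ by $\mathcal C(X)=\|X\|_F/w(X)$. Let $H$ satisfy \eqref{e.A1} and \eqref{e.A2}. By Chebyshev's inequality, $\|H\|_F^2=N+O(N^{1/2})$ with probability $1-O(N^{-1})$. Corollary \ref{c.iid} then gives, uniformly in $x>0$,
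\[
\P\big(\mathcal C(H)\le xN^2\big)=e^{-1/x^2}+O(N^{-c}).
\]
Thus $\log\mathcal C(H)$ is $2\log N$ plus a fluctuation of order one, whose limit law does not depend on $h$.

\section{Smoothed Analysis and Exponential Approximation}\label{s.Gauss}

\subsection{An identity for the distance to a hypersurface}

Let $P$ be a nonconstant polynomial on $\C^n$. In this subsection $X$ is any vector with the Gaussian density $\varphi(x)=(\pi s)^{-n}e^{-|x-a|^2/s}$. Let $Y$ be the zero of $P$ nearest to $X$. Write $\partial_e=\sum_je_j\partial_j$ for the holomorphic derivative in the direction $e$, and define
\begin{equation}\label{e.mXi}
m:=\frac{\partial_{X-Y}P(X)}{P(X)},\qquad \Xi:=\frac{\partial_{X-a}P(X)}{s\,P(X)} .
\end{equation}

\begin{proposition}\label{p.Stein}
Almost surely $Y$ is unique and $|m|\le\deg P$. For all $\Theta,T>0$, the variable $W=\Theta|X-Y|^2$ satisfies
\[
\TV(W,\Exp)\le e^{-T}+\E\big[|m-1|;\,W\le T\big]+\E\big[|\Xi/\Theta-1|\,(W\wedge1)\big].
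\]
\end{proposition}

\begin{proof}
Let $d$ be the distance to $\{P=0\}$. It is differentiable almost everywhere. At such a point $x$ the nearest zero $y$ is unique, and $\bar\partial_jd^2=x_j-y_j$. Factoring $P$ on a complex line through $x$ gives $|\partial_eP/P|\le|e|\deg P/d$. This bounds $m$. By Cauchy's estimate, the derivatives of $\partial_jP/P$ are $O(d^{-2})$.

Let $f\in C^1$ satisfy $f(0)=0$ and $|f|,|f'|\le1$. The functions $V_j=f(\Theta d^2)\,\varphi\,\partial_jP/P$, extended by zero to $\{P=0\}$, are then Lipschitz. They and their gradients have Gaussian decay, so $\int\sum_j\bar\partial_jV_j=0$. Since $\partial_jP/P$ is holomorphic off $\{P=0\}$, this says
\begin{equation}\label{e.Stein}
\E[m\,f'(W)]=\E[(\Xi/\Theta)f(W)].
\end{equation}

Let $g:[0,\infty)\to[0,1]$ be continuous and supported in $[0,T]$, and let $\mathsf e$ have law $\Exp$. Put $f(x)=\E g(\mathsf e)-\E g(x+\mathsf e)$. Then $f'(x)=g(x)-\E g(x+\mathsf e)$. Hence $f'-f=g-\E g(\mathsf e)$, and $|f'|\le\mathbf 1_{[0,T]}$, and $|f(x)|\le x\wedge1$. By \eqref{e.Stein},
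\[
\E g(W)-\E g(\mathsf e)=\E[(1-m)f'(W)]+\E[(\Xi/\Theta-1)f(W)].
\]
Finally, $\TV(W,\Exp)$ is the supremum of $\E g(\mathsf e)-\E g(W)$ over all continuous $g$ with values in $[0,1]$. Restricting the support to $[0,T]$ lowers this supremum by at most $e^{-T}$.
\end{proof}

For $P=\det$ the matrix $X-Y$ has rank one. Then $P$ is linear on the line through $X$ and $Y$, so $m=1$. If also $a=0$, Euler's identity gives $\Xi=N/s$, and we recover Edelman's exact formula for complex matrices. From now on $P=\Disc$ and $a=A$.

\subsection{The logarithmic potential}

\begin{lemma}\label{l.Lip}
We have $0\le q_t\le t$ and $\partial_tU_t=q_t/t^2$. The function $q_t(z)$ is nondecreasing and $1$-Lipschitz in $t$, and $2\sqrt t$-Lipschitz in $z$. The function $U_t$ is $2/\sqrt t$-Lipschitz in $z$.
\end{lemma}

\begin{proof}
The function maximized in \eqref{e.U} is strictly concave in $q$, and $\partial_qL\le1/q$. So $q_t\le t$, and $q_t(z)$ is continuous in $(t,z)$. Let $R=(A_z^*A_z+q_t)^{-1}$. Then $\tr R\le1/t$, with equality where $q_t>0$. At such points $\tr R^2\ge t^{-2}$. Implicit differentiation and the Cauchy--Schwarz inequality give
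\[
0\le\partial_tq_t=\frac{t^{-2}}{\tr R^2}\le1,\qquad
|\partial_zq_t|=\frac{|\tr A_z^*R^2|}{\tr R^2}\le\Big(\frac{\tr R}{\tr R^2}\Big)^{1/2}\le\sqrt t .
\]
By the envelope theorem, $\partial_tU_t=q_t/t^2$ and $|\partial_zU_t|=|\tr A_z^*R|\le(\tr R)^{1/2}\le t^{-1/2}$.
\end{proof}

For fixed $z$ let $F_\eta=\log\det(X_z^*X_z+\eta^2)$ and $R_\eta=(X_z^*X_z+\eta^2)^{-1}$.

\begin{lemma}\label{l.Det}
For all $A$, $z$ and $t,\eta>0$, with absolute constants,
\begin{equation}\label{e.det}
0\le\E(F_\eta-F_0)\le 2N\eta/\sqrt t,\qquad \E\,|F_0/N-U_t(z)|\le CN^{-1/3}.
\end{equation}
If $\eta\le\sqrt t\,N^{-1/3}$, then
\begin{equation}\label{e.Wegner}
t\,\E(\eta\tr R_\eta)^2=q_t(z)/t+O(N^{-1/6}).
\end{equation}
\end{lemma}

\begin{proof}
Differentiating in the entries of $X$ gives $\sum_{ij}\partial_{ij}\bar\partial_{ij}F_\eta=(\eta\Tr R_\eta)^2$. By the Cauchy--Binet formula, Lemma \ref{l.Lelong} applies to $F_\eta$ with degree $N$. Hence
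\begin{equation}\label{e.heat}
t\,\E(\eta\tr R_\eta)^2=t\,\partial_t\,\E F_\eta/N\le1 .
\end{equation}
Since $\partial_\eta F_\eta=2\eta\Tr R_\eta$, the first bound in \eqref{e.det} follows.

Bring $A_z$ to diagonal form by its singular value decomposition, and expand $\det X_z$ in the principal minors of the noise. These are orthogonal, so
\[
\E e^{F_0}=\frac1s\int_0^\infty e^{-q/s}\det(A_z^*A_z+q)\,\dd q=\frac1s\int_0^\infty e^{N(L(z,q)-q/t)}\,\dd q .
\]
The range $q\ge q_t$ contributes at least $e^{NU_t}$. For $q\ge2t$ the exponent has slope at most $-1/(2s)$. Therefore $e^{NU_t}\le\E e^{F_0}\le(2N+2)e^{NU_t}$.

The function $F_\eta$ is $\sqrt N/\eta$-Lipschitz in the Frobenius norm. Gaussian concentration gives $\log\E e^{F_\eta}\le\E F_\eta+t/\eta^2$. Taking $\eta=\sqrt tN^{-1/3}$, we see that $Z=F_0-\log\E e^{F_0}$ has $\E Z\ge-3N^{2/3}$. Also $\E Z_+\le\E e^Z=1$. Thus $\E|Z|\le3N^{2/3}+2$, which proves the second bound in \eqref{e.det}.

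Now fix $\eta\le\sqrt tN^{-1/3}$, and let $\Phi(x)$ be the value of $\E F_\eta/N$ when $t$ is replaced by $te^x$. This function is convex by Lemma \ref{l.Lelong}. By \eqref{e.det} it is within $CN^{-1/3}$ of $U_{te^x}(z)$ for $|x|\le1$. By Lemma \ref{l.Lip}, the latter has a $1$-Lipschitz derivative in $x$, equal to $q_t/t$ at $x=0$. Comparing difference quotients with steps $\pm N^{-1/6}$ gives $\Phi'(0)=q_t/t+O(N^{-1/6})$. With \eqref{e.heat}, this is \eqref{e.Wegner}.
\end{proof}

Replacing $A$ by $A\otimes I_k$ does not change $U_t$. Letting $k\to\infty$ in \eqref{e.det} shows that $U_t$ is a uniform limit of subharmonic functions. For $|z|>K+\sqrt t$ we have $q_t=0$, so there $U_t$ is harmonic and equals $\log|z|^2+o(1)$ at infinity. It follows that $\mu_t$ is a probability measure on $\{|z|\le K+\sqrt t\}$ and that $U_t(z)=\int\log|z-y|^2\dd\mu_t(y)$. Define the energy
\[
\calE(t)=\calE_A(t):=\int U_t\,\dd\mu_t=\iint\log|z-y|^2\,\dd\mu_t(z)\,\dd\mu_t(y).
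\]

\begin{lemma}\label{l.Energy}
For $t\le1$ and $t/4\le t'\le4t$,
\begin{equation}\label{e.C1}
|\calE(t')-\calE(t)-\theta(A,t)(t'-t)|\le C_Kt^{-2}|t'-t|^{3/2}.
\end{equation}
For $t\le4$,
\begin{equation}\label{e.disc}
\E\,\big|D^{-1}\log|\Disc X|^2-\calE(t)\big|\le C_Kt^{-1}N^{-1/9}.
\end{equation}
\end{lemma}

\begin{proof}
By symmetry of the kernel, $\calE(t')-\calE(t)=\int(U_{t'}-U_t)\,\dd(\mu_t+\mu_{t'})$. By Lemma \ref{l.Lip},
\[
U_{t'}-U_t=(t'-t)q_t/t^2+O((t'-t)^2/t^2),\qquad \|U_{t'}-U_t\|_\infty\le C|t'-t|/t .
\]
Replacing $q_t$ by $q_t*\chi_\eps$ and integrating by parts, we get for $\eps\le2$
\[
\Big|\int q_t\,\dd(\mu_{t'}-\mu_t)\Big|\le C_K\sqrt t\,\big(\eps+\eps^{-1}|t'-t|/t\big).
\]
The choice $\eps^2=|t'-t|/t$ proves \eqref{e.C1}.

For \eqref{e.disc}, let $\eps=N^{-1/9}$ and $k_\eps=\chi_\eps*\log|\cdot|^2$. Then $0\le k_\eps(x)-\log|x|^2\le\log_+(\eps^2/|x|^2)$. By Lemma \ref{l.Rep} and the remark after it, given one eigenvalue of $X$, the others have intensity at most $Cs^{-1}\log N$. So replacing the kernel by $k_\eps$ in
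\[
D^{-1}\log|\Disc X|^2=D^{-1}\sum_{i\ne j}\log|z_i-z_j|^2
\]
costs $O(\eps^2t^{-1}\log N)$ in $L^1$. After this replacement, the event $\|G\|>3$ contributes an exponentially small amount.

On the event $\|G\|\le3$, the new sum is $\iint k_\eps(z-y)\,\dd\nu\,\dd\nu+O_K(N^{-1}\log N)$, where $\nu$ is the empirical spectral measure. The potential of $\nu$ is $F_0/N$, viewed as a function of $z$. Hence
\[
\iint k_\eps(z-y)\,\dd\nu\,\dd\nu-\int U_t*\chi_\eps\,\dd\mu_t=\int(F_0/N-U_t)*\chi_\eps\,\dd(\nu+\mu_t).
\]
The right side is bounded by $C\eps^{-2}\int_{|z|\le K+7}|F_0/N-U_t|\,\dd^2z$, whose mean is $O_K(N^{-1/9})$. Finally, $\|U_t*\chi_\eps-U_t\|_\infty\le2\eps/\sqrt t$.
\end{proof}

\begin{lemma}\label{l.theta}
For $t\le1$ we have $e^{-C_K/t}\le\theta(A,t)\le\theta(0,t)=1/t$.
\end{lemma}

\begin{proof}
For $A=0$ we have $q_t=(t-|z|^2)_+$, and $\mu_t$ is uniform on $\{|z|^2\le t\}$. So $\theta(0,t)=1/t$. In general, apply Lemma \ref{l.Lelong} and \eqref{e.disc} to $A\otimes I_k$ and let $k\to\infty$. This gives $\calE(t')-\calE(t)\le\log(t'/t)$ for $t<t'\le4$, and hence $\theta\le1/t$ by \eqref{e.C1}.

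For the lower bound, let $0<q\le1$ and consider the probability density
\[
\nu_q(z):=\frac1{4\pi}\Delta L(z,q)=\frac q\pi\tr\big[(A_z^*A_z+q)^{-1}(A_zA_z^*+q)^{-1}\big]\le\frac q\pi\tr(A_z^*A_z+q)^{-2}.
\]
The last expression is at most $(|z|-K)^{-4}$ for $|z|>K$. So a disk $\mathbb B$ depending only on $K$ carries half the mass of every $\nu_q$. Integrating against $\dd q/q$ over $[\eps,1]$ gives
\[
\tfrac12\log(1/\eps)\le\frac1\pi\int_{\mathbb B}\tr(A_z^*A_z+\eps)^{-1}\dd^2z .
\]
For $\eps=e^{-C_K/t}$, the integrand must exceed $1/t$ at some point of $\mathbb B$. There $q_t>\eps$, so $q_t\ge\eps/2$ on a disk of radius $\eps/4$. At each point $z$ of this disk, $U_t$ is smooth and is touched from below by $L(\cdot,q)-q/t$ with $q=q_t(z)$. The density of $\mu_t$ at $z$ is therefore at least $\nu_q(z)\ge c_K\eps$. Thus $\theta\ge c_K\eps^4$.
\end{proof}

\subsection{Concentration of the two coefficients}

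To prove \eqref{e.main}, we may assume that $N$ is large in terms of $K$ and that $t\wedge\theta\ge N^{-1/200}$. Set $W=\theta N^3w(X)^2$.

\begin{proposition}\label{p.Xi}
We have $\E\big[|\Xi/(\theta N^3)-1|\,(W\wedge1)\big]\pl N^{-1/27}$.
\end{proposition}

\begin{proof}
For $\rho\in\C$ let $\phi(\rho)=D^{-1}\log|\Disc(A+\rho\sqrt t\,G)|^2$. Let $\rho_i$ be the zeros of this polynomial in $\rho$; there are at most $D$ of them. Then
\[
\partial\phi(\rho)=\frac1D\sum_i\frac1{\rho-\rho_i},\qquad \frac{\Xi}{\theta N^3}=\Big(1-\frac1N\Big)\frac{\partial\phi(1)}{\theta t}.
\]
We compare $\phi$ with the harmonic function $\phi_0(\rho)=\calE(t)+\theta t\log|\rho|^2$. Let $\eps=N^{-2/27}$. Since $\rho G$ has the law of $|\rho|G$, Lemma \ref{l.Energy} gives $\E|\phi-\phi_0|\pl\eps^{3/2}$ on the annulus $||\rho|-1|\le2\eps$. Consequently,
\begin{equation}\label{e.moll}
\E\,|\partial(\phi*\chi_\eps)(1)-\theta t|\pl\eps^{1/2}.
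\end{equation}
Let $n_\eps$ be the number of zeros with $||\rho_i|-1|\le\eps$. Test $\Delta(\phi-\phi_0)=4\pi D^{-1}\sum_i\delta_{\rho_i}$ against a nonnegative radial bump that equals one on this smaller annulus and is supported in the larger one. The Laplacian of the bump has $L^1$ norm $O(1/\eps)$, so $\E n_\eps/D\pl\eps^{1/2}$.

It remains to remove the mollifier. Since $\chi_\eps$ is radial,
\[
|\partial\phi(1)-\partial(\phi*\chi_\eps)(1)|\le\frac1D\sum_{|\rho_i-1|\le\eps}\frac1{|1-\rho_i|}.
\]
The matrix $A+\rho_i\sqrt t\,G$ lies in $\Sigma$, so $w(X)\le|1-\rho_i|\sqrt t\,\|G\|_F$. Using $W\wedge1\le\sqrt W$ and $\theta t\le1$, we get
\[
\frac{W\wedge1}{|1-\rho_i|}\le\frac1{|1-\rho_i|}\wedge N^{3/2}\|G\|_F .
\]
Multiplying $G$ by a phase preserves its law, its norm and $n_\eps$, and rotates the zeros. The average of the last expression over this rotation is at most $C\log(2+N^{3/2}\|G\|_F)$. Since $\|G\|_F\le N$ outside an event with Gaussian tails, the mollification error multiplied by $W\wedge1$ has mean $\pl\eps^{1/2}$. Together with \eqref{e.moll}, this proves the claim.
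\end{proof}

The estimate for the second coefficient is the main technical step. Its proof is deferred to Appendix \ref{a.m}.

\begin{proposition}\label{p.m}
We have $\E\big[|m-1|;\,W\le\log N\big]\pl N^{-1/160}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t.Gauss}]
Apply Proposition \ref{p.Stein} with $\Theta=\theta N^3$ and $T=\log N$. Propositions \ref{p.Xi} and \ref{p.m} give $\TV(W,\Exp)\pl N^{-1/160}$, which implies \eqref{e.main}. The bounds on $\theta$ are Lemma \ref{l.theta}.
\end{proof}

\section{Quantitative Universality}\label{s.Univ}

In this section constants may depend on $K,\lambda,\vartheta$, but exponents are absolute.

\subsection{Comparison of the rates}

Let $t=\lambda^2$, $t_0=\gamma t$ and $t_1=t-t_0$. Put $A'=A+\sqrt{t_1}\,H$, so that $A+\lambda H_\gamma=A'+\sqrt{t_0}\,G$. By \cite{Lat05}, bounded fourth moments imply $\E\|H\|\le C$. The Efron--Stein inequality gives $\operatorname{Var}\|H\|\le4\E\max_{ij}|H_{ij}|^2\le CN^{-1/2}$. So for a suitable constant $K'$, the event $\mathcal B=\{\|A'\|\le K'\}$ has probability $1-O(N^{-1/2})$.

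\begin{proposition}\label{p.Rate}
If $t_0\ge N^{-1/36}$, then $\E\big[|\theta(A',t_0)-\theta(A,t)|;\,\mathcal B\big]\le C\gamma^{-2}N^{-1/72}$.
\end{proposition}

\begin{proof}
Fix $z$ and $t'\in[t_0,2t_0]$, and let $\eta=N^{-1/8}$. We indicate the base matrix of $U$ by a superscript. Regard $F_\eta$ as a function of the matrix $X$, and put
\[
\Psi=\big(1+(F_\eta-NU^A_{t_1+t'}(z))^2\big)^{1/2}.
\]
Derivatives of $F_\eta$ of order $k\in\{1,2,3\}$ in one entry are $O(\eta^{-k})$. Indeed, they are bounded sums of products of $k$ entries of the resolvent at $\mathrm i\eta$ of the Hermitization of $X_z$. Thus the third derivatives of $\Psi$ in one entry are $O(\eta^{-3})$. Moreover $\partial_{ij}^2e^{F_\eta}=0$, so $\partial_{ij}^2F_\eta=-(\partial_{ij}F_\eta)^2$. Hence
\[
\sum_{ij}|\partial_{ij}^2\Psi|\le2\sum_{ij}|\partial_{ij}F_\eta|^2\le N\eta^{-2}.
\]

Let $G'$ be an independent copy of $G$. Evaluate $\E\Psi$ at $A+\sqrt{t_1}(\sqrt xH+\sqrt{1-x}\,G')+\sqrt{t'}G$, and differentiate in $x\in(0,1)$. Expand to second order in each entry. The terms $\partial_{ij}\bar\partial_{ij}\Psi$ cancel because the variances agree. The terms containing $\E h^2$ total $O(\eta^{-2})$, and the remainders total $O(N^{1/2}\eta^{-3})$. So $\E\Psi$ changes by $O(N^{7/8})$ between $x=0$ and $x=1$. Apply \eqref{e.det} to $A$ at $x=0$, and to $A'$ conditionally on $H$ at $x=1$. This gives
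\[
\E\,|U^{A'}_{t'}(z)-U^A_{t_1+t'}(z)|\le C\gamma^{-1/2}N^{-1/8}.
\]

Both potentials are $C\gamma^{-1/2}$-Lipschitz. Averaging over disks of radius $N^{-1/24}$, we find that the supremum of their difference on a fixed disk has mean $O(\gamma^{-1/2}N^{-1/24})$. On $\mathcal B$ both measures are supported in a fixed disk, so
\[
\E\big[|\calE_{A'}(t')-\calE_A(t_1+t')|;\,\mathcal B\big]\le C\gamma^{-1/2}N^{-1/24}.
\]
Use this for $t'=t_0$ and $t'=t_0+N^{-1/36}$, subtract, and apply \eqref{e.C1} to both $A$ and $A'$.
\end{proof}

\subsection{Proofs of Theorems \ref{t.Div} and \ref{t.Smooth}}

\begin{proof}[Proof of Theorem \ref{t.Div}]
Write $\theta=\theta(A,t)$ and $\theta'=\theta(A',t_0)$. By Lemma \ref{l.theta}, $\theta$ is bounded below by a constant. By Proposition \ref{p.Rate}, the event $\mathcal B\cap\{\theta'\ge\theta/2\}$ has probability $1-O(\gamma^{-2}N^{-1/72})$. On this event, apply Theorem \ref{t.Gauss} to $A'+\sqrt{t_0}\,G$ conditionally on $H$. Exponential laws of rates $\theta$ and $\theta'$ are within $C|\theta-\theta'|$ in total variation. Therefore the left side of \eqref{e.univ} is at most $C\gamma^{-C_0}N^{-1/200}+C\gamma^{-2}N^{-1/72}$. This is $O(N^{-c})$ for $\gamma\ge N^{-c}$ if $c$ is small enough.
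\end{proof}

\begin{proof}[Proof of Theorem \ref{t.Smooth}]
We use the reverse heat flow of \cite{EPRSY10}. Let $f=e^{-V}$ and $\mathcal Lf=\frac14\Delta f+\frac12\operatorname{div}(xf)$. The semigroup $e^{\tau\mathcal L}$ is a contraction of $L^1$. It maps the law of a variable $h'$ to that of $\sqrt{1-\gamma}\,h'+\sqrt\gamma\,g$, where $\gamma=1-e^{-\tau}$ and $g$ is an independent standard complex Gaussian. Choose $\gamma=N^{-c}$ and $k=\lceil3/c\rceil$, and put
\[
f_\tau=\sum_{j<k}\frac{(-\tau\mathcal L)^j}{j!}f .
\]
By \eqref{e.A2}, $|\mathcal L^jf|\le C_j(1+|x|)^{C_j}f$. Differentiating $e^{\tau\mathcal L}f_\tau$ in $\tau$ then gives $\|e^{\tau\mathcal L}f_\tau-f\|_1\le C\tau^k$.

The functions $1$, $x$ and $|x|^2-1$ are eigenfunctions of the adjoint of $\mathcal L$. So $f_\tau$ has mass one, mean zero and second moment one. For some $\alpha>0$ and all large $N$, we have $f/2\le f_\tau\le2f$ on $\{|x|\le\tau^{-\alpha}\}$. Restrict $f_\tau$ to this disk, normalize it, and correct its mean and variance by an affine map. By \eqref{e.A1}, all these corrections are smaller than every power of $\tau$. So is their effect in total variation after the Gaussian is added.

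We obtain a variable $h'$ that satisfies \eqref{e.A1} with a constant independent of $N$, and for which $\TV(h,\sqrt{1-\gamma}\,h'+\sqrt\gamma\,g)\le C\tau^k\le CN^{-3}$. The corresponding matrices are within $CN^{-1}$ in total variation. Theorem \ref{t.Div} for $h'$ completes the proof.
\end{proof}

\appendix

\section{Auxiliary Results}\label{a.Aux}

The first lemma is the Gaussian form of Lelong's monotonicity. Here $\varphi$ is the density of $a+\sqrt s\,g$, with $g$ a standard complex Gaussian vector.

\begin{lemma}\label{l.Lelong}
Let $F=\log\sum_k|P_k|^2$, where the $P_k$ are finitely many polynomials of degree at most $d$, not all zero. Let $\Phi(s)=\E F(a+\sqrt s\,g)$. Then $\Phi$ is convex in $\log s$, and
\[
\Phi'(s)=\tfrac14\int\varphi\,\Delta F\le d/s .
\]
In particular, $\pi\int_{\{P=0\}}\varphi\,\dd\mathrm{Area}\le(\deg P)/s$ for every nonzero polynomial $P$.
\end{lemma}

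\begin{proof}
The formula for $\Phi'$ is the heat equation. The function $\rho\mapsto\E F(a+\rho g)$ is radial and subharmonic, so $\Phi$ is convex in $\log s$. Its slope is at most $d$, because $\Phi(s)\le d\log s+O(1)$ as $s\to\infty$. The last claim follows from the Poincar\'e--Lelong formula: $\Delta\log|P|^2$ is $4\pi$ times the area measure of $\{P=0\}$, counted with multiplicity.
\end{proof}

Call a random point $\xi$ of a complex affine space \emph{admissible} if its density is proportional to $\|F(\xi)\|^2e^{-|\xi|^2/s}$ for an entire vector-valued map $F$. A shift of the Gaussian can be absorbed into $F$. Thus admissibility is preserved by translation. It is also preserved by conditioning on complex linear functionals.

\begin{lemma}\label{l.Gamma}
Let $\xi\in\C^k$ be admissible, and let $F$ vanish to order at least $j\ge0$ at $y$. With $p=k+j$,
\begin{align*}
\P(|\xi-y|^2\le xs)&\le x^p/p! &&(x>0),\\
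\P(|\xi-y|^2\le xs)&\le e\,x^p\,\P(|\xi-y|^2\le s) &&(0<x\le1).
\end{align*}
In particular, for a unit vector $n$ and $y_0\in\C$, we have $\P(|n^*\xi-y_0|\le\eps)\le\eps^2/s$ and $\E|n^*\xi-y_0|^{-1}\le2/\sqrt s$.
\end{lemma}

\begin{proof}
Center the Gaussian at $y$ and expand $F$ into homogeneous polynomials in $\xi-y$. These are orthogonal on spheres around $y$. So $|\xi-y|^2/s$ is a mixture of Gamma variables $\Gamma_l$ with integer $l\ge p$. Now use $\P(\Gamma_l\le x)\le\P(\Gamma_p\le x)$, together with $\P(\Gamma_l\le x)\le x^l/l!$ and $\P(\Gamma_l\le1)\ge1/(e\,l!)$. For the last claim, condition on the part of $\xi$ orthogonal to $n$ and integrate the tail bound.
\end{proof}

The next lemma is close in spirit to the Coulomb gas estimates of \cite{Tho24}. Let $\Van$ denote the Vandermonde determinant.

\begin{lemma}\label{l.Rep}
Let $n\le N$, and let $\xi\in\C^n$ have density proportional to $|\Van(\xi)|^2\|F(\xi)\|^2e^{-|\xi|^2/s}$ with $F$ entire. Fix $\zeta\in\C$, and let $\calN_x$ be the number of $\xi_i$ within $x\sqrt s$ of $\zeta$. For $0<x\le1$,
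\[
\E\calN_x\le Cx^2\log N,\qquad \P(\calN_x\ge2)\le Cx^6\log^2N .
\]
\end{lemma}

\begin{proof}
Choose $k$ coordinates and condition on the others. The Vandermonde factor vanishes to order $\binom k2$ at $(\zeta,\dots,\zeta)$. By Lemma \ref{l.Gamma} with $p=k(k+1)/2$, all $k$ coordinates lie within $\sqrt s$ of $\zeta$ with probability at most $k^p/p!$. This is at most $e^{-k^2/2}$ for $k\ge14$. A union bound with $k=14+\lceil4\log N\rceil$ gives $\E\calN_1^2\le C\log^2N$.

Now use the second bound of Lemma \ref{l.Gamma}. For single coordinates ($p=1$) it gives $\E\calN_x\le ex^2\E\calN_1$. For pairs ($p=3$) it gives $\P(\calN_x\ge2)\le e(2x^2)^3\E\calN_1^2$ when $2x^2\le1$. The remaining range of $x$ is trivial.
\end{proof}

Lemma \ref{l.Rep} applies to the eigenvalues of an admissible matrix. Indeed, the Schur decomposition has Jacobian $|\Van|^2$. Given the unitary factor and the strictly upper triangular part, the diagonal has a density of the required form. This remains true after conditioning on one eigenvalue.

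\section{Proofs for Smoothed Analysis}\label{a.m}

We prove Proposition \ref{p.m}. Set
\[
r=\Big(\frac{\log N}{\theta N^3}\Big)^{1/2},\qquad \eta=\sqrt t\,N^{-1/3},\qquad \ell^2=sN^{-1/160}.
\]
The event $W\le\log N$ is the event $w(X)\le r$. Our standing assumptions give $r\le s/K$ and $r\le\eta/4$.

\subsection{The area measure on $\Sigma$}

Let $\Sigma^\circ$ consist of the matrices with one $2\times2$ Jordan block and $N-2$ further simple eigenvalues. The variety $\Sigma$ is irreducible, since it consists of the conjugates of triangular matrices whose first two diagonal entries agree. The set $\Sigma^\circ$ is Zariski open in it. So $\Sigma\setminus\Sigma^\circ$ has complex codimension at least two in $\C^{N\times N}$.

For $Y\in\Sigma^\circ$, let $z$ be the double eigenvalue. Let $v,u$ be unit vectors with $Yv=zv$ and $u^*Y=zu^*$. They are orthogonal. In an orthonormal basis that starts with $v,u$,
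\begin{equation}\label{e.block}
Y=\begin{pmatrix}z&a&\bb^\top\\0&z&0\\0&\bc&M\end{pmatrix}.
\end{equation}
Put $\fa(\zeta):=a-\bb^\top(M-\zeta)^{-1}\bc$. The Schur complement formula gives
\begin{equation}\label{e.char}
\det(\zeta-Y-\tau uv^*)=\det(\zeta-M)\,\big[(\zeta-z)^2-\tau\fa(\zeta)\big].
\end{equation}
We have $\fa(z)\ne0$ because $Y-z$ has rank $N-1$. Near $Y$, the squared difference $\fh$ of the two eigenvalues close to $z$ is a holomorphic function whose zero set is $\Sigma$. By \eqref{e.char}, its derivative in the direction $uv^*$ is $4\fa(z)$. Hence $\Sigma$ is smooth at $Y$.

Define the measure $Q=\pi N^{-3}\varphi\,\dd\mathrm{Area}$ on $\Sigma^\circ$, where $\varphi$ is the density of $X$. Its total mass is at most $1/t$ by Lemma \ref{l.Lelong}. Conditional laws under $Q$ refer to the normalized measure.

\begin{lemma}\label{l.Area}
The unit normal to $\Sigma$ at $Y$ is $uv^*$, up to a phase. The area measure is a constant multiple of
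\[
|\det(M-z)|^4|\fa(z)|^2\;\dd^2z\,\dd[u]\,\dd[v]\,\dd a\,\dd\bb\,\dd\bc\,\dd M,
\]
where $\dd[u]\,\dd[v]$ is the invariant measure on pairs of orthogonal lines. In particular, under $Q$ and given $z,u,v$, the variable $(a,\bb,\bc,M)$ is admissible.
\end{lemma}

\begin{proof}
Write $Y=OTO^*$, with $O$ unitary and $T$ the matrix in \eqref{e.block}. Then $O^*\dd Y\,O=\dd T+[\Gamma,T]$, where $\Gamma=O^*\dd O$. The blocks $\Gamma_{21},\Gamma_{31},\Gamma_{23}$ are coordinates for the motion of the two lines. The $(2,1)$ entry of $O^*\dd Y\,O$ vanishes, which identifies the normal. Modulo the directions $\dd T$, what remains is the $(3,1)$ block, the $(2,3)$ block, and the $(2,2)$ entry minus the $(1,1)$ entry. These are
\[
-\bc\,\Gamma_{21}-(M-z)\Gamma_{31},\qquad \Gamma_{21}\bb^\top+\Gamma_{23}(M-z),\qquad 2a\Gamma_{21}+\bb^\top\Gamma_{31}+\Gamma_{23}\bc .
\]
This complex linear map has determinant $\pm2\det(M-z)^2\fa(z)$, which is a polynomial in $(a,\bb,\bc,M)$.
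\end{proof}

\begin{lemma}\label{l.Tube}
Almost surely the point $Y\in\Sigma$ nearest to $X$ lies in $\Sigma^\circ$. For measurable $f\ge0$,
\[
\E[f(Y);\,w(X)\le r]\le e^2r^2N^3\int f\,\dd Q\pl\int f\,\dd Q .
\]
\end{lemma}

\begin{proof}
The tangent cone of $\Sigma$ at any point is a complex cone of dimension $N^2-1$. If $Y$ is nearest to $X$, then $X-Y$ is orthogonal to this cone, so it lies in a complex line determined by $Y$. The matrices with a nearest point in $\Sigma\setminus\Sigma^\circ$ therefore form a semialgebraic set of real dimension at most $2N^2-2$. This set is null.

As in Weyl's tube formula, apply the area formula to $(Y,\tau)\mapsto Y+\tau uv^*$ for $|\tau|\le r$. The Jacobian is $\det(I-S)$, where $S$ is the shape operator in the direction $\tau uv^*$. Complex submanifolds are minimal, so $\Tr S=0$. When $Y$ is a nearest point, $I-S\ge0$. The arithmetic--geometric mean inequality then gives $\det(I-S)\le1$. Finally, $u^*Yv=0$ implies $\varphi(Y+\tau uv^*)\le e^{2r\|A\|/s}\varphi(Y)\le e^2\varphi(Y)$.
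\end{proof}

\subsection{Location of the collision}

We show that the double eigenvalue usually lies at a point $z$ where $Y-z$ has many small singular values. Let $\calG$ be the set of $Y\in\Sigma^\circ$ such that $\|Y\|\le K+4$ and
\begin{equation}\label{e.good}
\text{either}\quad q_t(z)<N^{-1/7}\quad\text{or}\quad s\Tr(Y_z^*Y_z+\eta^2)^{-1}\ge2N^{1/4}.
\end{equation}

\begin{lemma}\label{l.Loc}
We have $\P(w(X)\le r,\ Y\notin\calG)\le N^{-10}$ and $Q(\calG\cap\{q_t(z)<N^{-1/7}\})\pl N^{-1/7}$.
\end{lemma}

\begin{proof}
Fix $z$ with $q_t(z)\ge N^{-1/7}$. By \eqref{e.Wegner}, the second moment of $\sqrt t\,\eta\tr R_\eta$ is at least $(1-o(1))N^{-1/7}$. This variable is $\sqrt{t/N}\,\eta^{-2}$-Lipschitz in $X$, so it has Gaussian concentration on the scale $N^{-1/3}$. Outside an event of probability $e^{-N^c}$, we thus have
\[
s\Tr R_\eta=N^{1/3}\sqrt t\,\eta\tr R_\eta\ge\tfrac12N^{1/3-1/14}\ge4N^{1/4}.
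\]
A perturbation of $X_z$ of norm at most $\eta/2$ lowers this trace by at most a factor of two. Take a union bound over an $\eta/4$-net of $\{q_t\ge N^{-1/7}\}$, and use $\P(\|G\|>3)\le e^{-cN}$. This proves the first claim.

Let $\Omega=\{z:|z|<K+5,\ q_t(z)<N^{-1/7}\}$, an open set. Let $\kappa_i$ be the norm of the spectral projection of $X$ for $z_i$. It is also the norm of the gradient of $z_i$. Locally, the area measure is the limit of $(\pi\eps^4)^{-1}|\nabla\fh|^2\mathbf 1\{|\fh|\le\eps^2\}\,\dd X$ as $\eps\to0$. For $\fh=(z_i-z_j)^2$ we have $|\nabla\fh|^2\le8|z_i-z_j|^2(\kappa_i^2+\kappa_j^2)$. Hence
\[
N^3Q(z\in\Omega)\le\liminf_{\eps\to0}\ 8\eps^{-2}\,\E\sum_{i\ne j}\kappa_i^2\,\mathbf 1\{z_i\in\Omega,\ |z_i-z_j|\le\eps\}.
\]
Order the eigenvalues at random, and let $T$ be the corresponding Schur form of $X$. Then
\[
\kappa_1^2\,|\Van(z_1,\dots,z_N)|^2=\|\adj(T-z_1)\|_F^2\,|\Van(z_2,\dots,z_N)|^2 .
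\]
Weight the law of $X$ by $\kappa_1^2$, and condition on $z_1$, the unitary factor and the strictly upper part of $T$. By the last identity, Lemma \ref{l.Rep} applies to $(z_2,\dots,z_N)$ with $\zeta=z_1$. We obtain
\[
N^3Q(z\in\Omega)\le Cs^{-1}\log N\ \E\sum_{z_i\in\Omega}\kappa_i^2 .
\]
We bound the last sum through the pseudospectrum, as in \cite{BD20,BKMS21}. As $z\to z_i$ we have $\sigma_1(X_z)\sim|z-z_i|/\kappa_i$. Also $(\eps\Tr R_\eps)^2\ge\eps^2/(\sigma_1(X_z)^2+\eps^2)^2$. Fatou's lemma and \eqref{e.Wegner} give
\[
\pi\,\E\sum_{z_i\in\Omega}\kappa_i^2\le\liminf_{\eps\to0}\int_\Omega\E(\eps\Tr R_\eps)^2\,\dd^2z\pl N^{2-1/7}.\qedhere
\]
\end{proof}

\subsection{The size of $\fa$}

The bound $|\fa(\zeta)|\le\|Y\|(1+\|(M-\zeta)^{-1}\bc\|)$ is of order $\sqrt N$, which just fails to be sufficient. We gain a power of $N$ from the delocalization of $v$. The use of one free column against many small singular values is similar to \cite{RV15}.

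\begin{lemma}\label{l.a}
Fix $\zeta_0\ne0$ and let $\zeta=z+\zeta_0$. There is a function $\omega:\Sigma^\circ\to[0,1]$ such that, $Q$-almost everywhere,
\begin{equation}\label{e.omega}
|\fa(\zeta)|\le\|Y\|\big(1+\omega\,\|(M-\zeta)^{-1}\bc\|\big),
\end{equation}
and $\int_\calG\omega\,\dd Q\pl N^{-1/8}$.
\end{lemma}

\begin{proof}
\emph{Step 1: Definition of $\omega$.} Let $B$ be the restriction of $Y$ to the invariant subspace $u^\perp$. Put $y=(Y-z)u\in u^\perp$ and $x=(B-\zeta)^{-1}y$. By \eqref{e.block}, the component of $x$ along $v$ is $\fa(\zeta)/(z-\zeta)$, and its component orthogonal to $v$ is $(M-\zeta)^{-1}\bc$. Choose an orthonormal basis of $u^\perp$ that starts with $\hat x=x/\|x\|$ and depends only on $x$ and $\hat x^*B$, such that
\[
B-z=\begin{pmatrix}\alpha&\beta&0\\ \xi'&\xi&Z\end{pmatrix},\qquad \alpha=\zeta-z+\frac{\hat x^*y}{\|x\|}.
\]
Here $\xi',\xi\in\C^{N-2}$, and $Z$ has size $(N-2)\times(N-3)$. The first column is determined by $x$ and $y$. The kernel of $B-z$ is spanned by $v$, which we write as $(v_1,v_2,v')$ in this basis. Then $|\fa(\zeta)|=|\zeta-z|\,|v_1|\,\|x\|$.

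If $\alpha=0$, then $|\fa(\zeta)|\le\|y\|\le\|Y\|$. If $\alpha\ne0$ and either $\beta=0$ or $Z$ has a kernel, then $v_1=0$. In these cases \eqref{e.omega} holds with $\omega=0$.

Otherwise, put $\tilde\xi=\xi-\beta\xi'/\alpha$. The equation $(B-z)v=0$ reads $\alpha v_1=-\beta v_2$ and $Zv'=-v_2\tilde\xi$. With $Z^+$ the pseudoinverse, define
\[
\omega:=\frac{|v_2|}{\sqrt{1-|v_1|^2}}=\big(1+\|Z^+\tilde\xi\|^2\big)^{-1/2}.
\]
The first equation gives $|\fa(\zeta)|\le\|y\|+|\beta|\,|v_2|\,\|x\|$. Since $\|x\|\sqrt{1-|v_1|^2}=\|(M-\zeta)^{-1}\bc\|$ and $|\beta|\le\|Y\|$, we obtain \eqref{e.omega}.

\emph{Step 2: The conditional law of $\tilde\xi$.} Condition on $z,u,y$. Consider the coordinates on $B$ given by an eigenvalue $z'$, its eigenvector $v$, and the blocks $\bb,M$. In these coordinates, Lebesgue measure is proportional to $|\det(M-z')|^2\,\dd^2z'\,\dd[v]\,\dd\bb\,\dd M$, and $\det(B-z)=(z'-z)\det(M-z)$. So $\dd[v]\,\dd\bb\,\dd M$ is proportional to $\delta(\det(B-z))\,\dd B$, where $\delta$ is the Dirac mass on $\C$. By Lemma \ref{l.Area}, the law of $B$ is proportional to
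\[
\|F(B)\|^2\,\varphi(Y)\,\delta(\det(B-z))\,\dd B,\qquad F(B)=\big(\Tr\adj(B-z)\big)\adj(B-z)\,y .
\]
Indeed, \eqref{e.block} shows that $F(B)=\det(M-z)^2\fa(z)\,v$.

Now change variables from $B$ to $x$ and the restriction of $B$ to $x^\perp$. Differentiating $(B-\zeta)x=y$ gives $(\dd B)\hat x=-(B-\zeta)\,\dd x/\|x\|$. The Jacobian is therefore $|\det(B-\zeta)|^2$ times a function of $x$. Condition on $x$, then on the row $\hat x^*B$, and then on $Z$. These data determine which case of Step 1 occurs, and the only remaining variable is $\xi$.

In the last case, $\det(B-z)=\alpha\det(\tilde\xi\ \ Z)$ is a nonzero linear function of $\tilde\xi$. The Dirac factor thus becomes a constant times Lebesgue measure on the range of $Z$. The maps $F(B)$ and $\det(B-\zeta)$ are polynomial in $\tilde\xi$. Hence $\tilde\xi$ is an admissible point of the range of $Z$.

\emph{Step 3: The estimate.} Let $\sigma_i$ be the singular values of $Z$, and let $\tilde\xi_i$ be the coordinates of $\tilde\xi$ along the left singular vectors. Put $S=\sum_i\sigma_i^{-2}$. Then $\|Z^+\tilde\xi\|^2=\sum_i\sigma_i^{-2}|\tilde\xi_i|^2$. By convexity,
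\[
\omega\le\|Z^+\tilde\xi\|^{-1}\le S^{-1/2}\sum_i\frac{\sigma_i^{-2}}{S}\,|\tilde\xi_i|^{-1}.
\]
By Lemma \ref{l.Gamma}, the conditional mean of $\omega$ is at most $2(sS)^{-1/2}$.

The matrix $Z$ arises from $Y-z$ by deleting three columns and two rows. Interlacing gives $S\ge\Tr(Y_z^*Y_z+\eta^2)^{-1}-3\eta^{-2}$. So the second alternative in \eqref{e.good} implies $sS\ge N^{1/4}$, which is a condition on $Z$ alone. The integral of $\omega$ over $\{sS\ge N^{1/4}\}$ is at most $2N^{-1/8}/t$. On the first alternative in \eqref{e.good}, use $\omega\le1$ and Lemma \ref{l.Loc}.
\end{proof}

\subsection{Critical values along the normal line}

Let $n_0$ be the total number of zeros of $\fa$ and eigenvalues of $M$ within distance $\ell$ of $z$. Let $d_2(\zeta)$ be the minimum of $\ell$ and the distance from $\zeta$ to the second nearest eigenvalue of $M$.

\begin{lemma}\label{l.Crit}
For $Q$-almost every $Y\in\calG$ the following holds. If $Y$ is the point of $\Sigma$ nearest to $X$ and $0<w(X)\le r$, then
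\[
|m-1|\le8n_0+Cr\int_{\ell/6\le|\zeta-z|\le2K+9}\frac{|\fa(\zeta)|}{|\zeta-z|^2\,d_2(\zeta)^2}\,\dd^2\zeta .
\]
\end{lemma}

\begin{proof}
Let $\psi(\zeta)=\fa(\zeta)/(\zeta-z)^2$. Almost everywhere, each eigenvalue of $M$ is a simple pole of $\psi$, because $(\bb,\bc)$ has a density given $M$. The only other pole is the double pole $z$, and $\psi(\infty)=0$. By \eqref{e.char}, for $\tau\ne0$ the eigenvalues of $Y+\tau uv^*$ are the solutions of $\psi=1/\tau$.

A $k$-fold solution at $\tau=\tau_*$ splits like $(\tau-\tau_*)^{1/k}$, and so contributes $k-1$ to the order of vanishing of $\Disc$. Thus $\tau\mapsto\Disc(Y+\tau uv^*)$ has a simple zero at $0$, and its other zeros are $\tau_i=1/\psi(\zeta_i)$. Here $\zeta_i\ne z$ runs, with multiplicity, over the critical points of $\psi$ with nonzero value.

Write $X=Y+\tau_0uv^*$. Then $m=1+\sum_i\tau_0/(\tau_0-\tau_i)$. Since $Y$ is a nearest point, $|\tau_0-\tau_i|\ge|\tau_0|$, and hence also $|\tau_0-\tau_i|\ge|\tau_i|/2$. Therefore
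\begin{equation}\label{e.layer}
|m-1|\le\sum_i\big(1\wedge2r|\psi(\zeta_i)|\big)=2r\int_0^{1/(2r)}\#\{i:|\psi(\zeta_i)|>y\}\,\dd y .
\end{equation}

For a pole $p$, let $\ell_p$ be the minimum of $\ell$ and the distance to the nearest other pole. Let $\psi_p$ be the maximum of $|\psi|$ on the circle $|\zeta-p|=\ell_p/3$. Call a pole $p\neq z$ \emph{exceptional} if $|p-z|\le\ell$, and call $z$ exceptional if $n_0>0$. There are at most $2n_0$ exceptional poles.

Suppose that $y$ is not the modulus of a critical value. Let $\mathcal D$ be a component of $\{|\psi|>y\}$, with the poles included. Suppose it contains $k$ poles, counted with multiplicity. Then $\psi$ maps $\mathcal D$ properly onto a disk around $\infty$ with degree $k$, and $\mathcal D$ has at most $k$ boundary curves. By the Riemann--Hurwitz formula, $\mathcal D$ contains at most $2k-2$ critical points, and exactly $k-1$ if it is simply connected.

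Assume that $\mathcal D$ contains a non-exceptional pole $p$ with $\psi_p\le y$. Then $\mathcal D$ lies inside the circle around $p$ and contains no other pole. If $p\ne z$, then $k=1$ and there is no critical point. If $p=z$, then $1/\psi$ is holomorphic inside the circle. By the maximum principle $\mathcal D$ is simply connected, so its only critical point is $z$. In both cases $\mathcal D$ contains no $\zeta_i$.

It follows that the integrand in \eqref{e.layer} is at most four times the number of poles that are exceptional or have $\psi_p>y$. Hence
\[
|m-1|\le8n_0+8r\sum_{p\text{ not exceptional}}\psi_p .
\]
The annuli $\mathcal A_p=\{\ell_p/6<|\zeta-p|<\ell_p/2\}$ are disjoint and free of poles. The mean value inequality gives $\psi_p\le C\ell_p^{-2}\int_{\mathcal A_p}|\psi|$. If $p$ is not exceptional, then on $\mathcal A_p$ we have $d_2\le3\ell_p/2$ and $\ell/6\le|\zeta-z|\le2K+9$. Summing over $p$ proves the lemma.
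\end{proof}

\subsection{Proof of Proposition \ref{p.m}}

We integrate the bound of Lemma \ref{l.Crit} against $Q$. Condition on $z,u,v,a,\bb,\bc$. By Lemma \ref{l.Area}, both $M$ and $M-\bc\bb^\top/a$ are admissible. The zeros of $\fa$ are eigenvalues of the second matrix. Lemma \ref{l.Rep} gives
\[
\int n_0\,\dd Q\pl\ell^2/s=N^{-1/160}.
\]

Fix $\zeta_0\ne0$ and let $\zeta=z+\zeta_0$. Write $\|\cdot\|_p$ for the norm of $L^p(\calG,Q)$. We need three moment bounds.
\begin{itemize}
\item The second estimate of Lemma \ref{l.Rep} gives $\|d_2(\zeta)^{-2}\|_{20/7}\pl\ell^{-2}$, because $40/7<6$.

\item Lemma \ref{l.a} and $\omega\le1$ give $\|\omega\|_{10}\pl N^{-1/80}$.

\item Let $\Pi$ be the projection onto $\bc^\perp$. As in \cite{SST06}, condition also on $\Pi M$, and choose a unit vector $n$ with $\Pi(M-\zeta)n=0$. With $\hat\bc=\bc/\|\bc\|$, we have $\|(M-\zeta)^{-1}\bc\|=\|\bc\|/|\hat\bc^*(M-\zeta)n|$. By Lemma \ref{l.Gamma}, the denominator is at most $\eps$ with conditional probability at most $\eps^2/s$. Since $20/11<2$, we get $\big\|\,\|(M-\zeta)^{-1}\bc\|\,\big\|_{20/11}\pl s^{-1/2}$.
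\end{itemize}
We have $\frac7{20}+\frac1{10}+\frac{11}{20}=1$. So \eqref{e.omega} and H\"older's inequality give, uniformly in $\zeta_0$,
\[
\int_\calG|\fa(\zeta)|\,d_2(\zeta)^{-2}\,\dd Q\pl\ell^{-2}\big(1+s^{-1/2}N^{-1/80}\big)\pl N^{3/2-1/160}.
\]
Integrating against $|\zeta_0|^{-2}\dd^2\zeta_0$ over $\ell/6\le|\zeta_0|\le2K+9$ costs a factor $O_K(\log N)$. Also $r\pl N^{-3/2}$. Lemmas \ref{l.Tube} and \ref{l.Crit} now yield
\[
\E\big[|m-1|;\ w(X)\le r,\ Y\in\calG\big]\pl N^{-1/160}.
\]
Since $|m|\le D$, Lemma \ref{l.Loc} shows that the event $\{w(X)\le r,\ Y\notin\calG\}$ contributes $O(N^{-8})$. This completes the proof. \qed

\end{document}
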